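# Using the numerical range of a matrix polynomial to bound matrix functions and GMRES residuals

Claude

*Autonomous unpublished manuscript*

**Abstract** The eigenvalues of a matrix polynomial $Q$ are commonly located through the scalar polynomials $x^*Q(z)x$, whose roots form the numerical range $W(Q)$. We ask how far this set, which need not be convex or connected, controls norms as well as eigenvalues.

In *Using constraint preconditioners with regularized saddle-point problems*, Comput. Optim. Appl. 36 (2007), Dollar, Gould, Schilders and Wathen used such scalar quadratics to study a non-normal preconditioned matrix. We prove that if $Q$ is monic of degree $d\ge2$ and $f$ is a polynomial of degree at most $k$, then the norm of $\oint fQ^{-1}$ is at most $c_d\log(k+1)$ times the largest divided difference of $f$ on $d$ points of $W(Q)$, whatever the size of $Q$. For every even $d$ the logarithm is sharp, even for real symmetric coefficients. The direct analogue of Crouzeix's theorem therefore fails for quadratics by exactly a logarithmic factor. A local version, which assumes a normalization and a bound for $Q^{-1}$ on one circle, allows a singular leading coefficient. It gives dimension-independent GMRES bounds for the preconditioner of Dollar et al. when its (1,1) block and the regularization are positive definite and there are fewer constraints than variables.

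**Keywords** Matrix polynomials · Numerical range · Spectral sets · Preconditioning · Krylov subspace methods

## 1 Introduction

Eigenvalue problems for matrix polynomials

$$Q(z)=z^dQ_d+\cdots+zQ_1+Q_0,\qquad Q_j\in\mathbb C^{n\times n},\tag{1.1}$$

arise in the analysis of block preconditioners and of higher-order recurrences, Sect. 1.1. The usual way to locate the eigenvalues is to multiply $Q(\lambda)x=0$ by $x^*$ and solve the resulting scalar equation. This places them in the *numerical range* [15, 17]

$$W=W(Q)=\{z\in\mathbb C: q_x(z)=0\text{ for some unit }x\in\mathbb C^n\},\qquad q_x(z)=x^*Q(z)x .$$

Dollar, Gould, Schilders and Wathen [5] use this approach for a constraint preconditioner, with the aim of explaining the convergence of Krylov subspace methods. As they point out, eigenvalues do not in general describe the convergence of GMRES [10]. What is needed is a bound for polynomials of the preconditioned matrix, and these are assembled from the matrices

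$$f[Q]=\frac1{2\pi i}\oint f(z)Q(z)^{-1}\,dz,\tag{1.2}$$

where $f$ is a polynomial and the contour surrounds the eigenvalues.

If $n=1$ and $Q$ is monic, then $f[Q]$ is the divided difference $f[z_1,\dots,z_d]$ at the roots of $Q$. It is therefore natural to ask, for monic $Q$ of any size, how large $\kappa$ must be in

$$\|f[Q]\|\le\kappa\max_{z_1,\dots,z_d\in W(Q)}|f[z_1,\dots,z_d]|.\tag{1.3}$$

Here and below the norm is the spectral norm, and nodes may be repeated.

When $d=1$, (1.3) says that the field of values is a $\kappa$-spectral set. Crouzeix [3] proved this with $\kappa=11.08$, and Crouzeix and Palencia [4] with $1+\sqrt2$. Jin [11] and Lorist and Schwenninger [16] have recently obtained the optimal value 2.

For $d\ge2$, the general tool known to us is the estimate $\|Q(z)^{-1}\|\le\operatorname{dist}(z,W)^{-d}$ (see, for example, [17]). Inserting it into (1.2) loses a power of the degree of $f$. A similar estimate holds for the quadratic numerical range of a block matrix [14], and Krylov methods built on that set are studied in [7].

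We shall show that (1.3) holds with $\kappa=c_d\log(k+1)$ when $f$ has degree at most $k$, Theorem 2.2, and that this order is attained for every even $d$, Theorem 2.7. The main difficulty is that $W(Q)$ can have many holes and long narrow channels. As part of the proof we show that its boundary has length at most $c_dr$ in every disk of radius $r$, independently of $n$. In Sect. 3 we return to the preconditioner of [5].

### 1.1 Applications requiring bounds for $f[Q]$

**Example 1.1** (Constraint preconditioning) Let $A,G\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ be symmetric, let $B\in\mathbb R^{m\times n}$ have rank $m$, and put

$$\mathcal A_C=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\qquad \mathcal P=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}.$$

The constraint preconditioner $\mathcal P$ [13] does not involve $C$, so its factors can be kept while an interior point method changes the regularization. For nonsingular $C$, the non-unit eigenvalues of $\mathcal P^{-1}\mathcal A_C$ are eigenvalues of [5]

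$$Q(\lambda)=(\lambda-1)^2B^TC^{-1}B+A-\lambda G.\tag{1.4}$$

If $m<n$, then the leading coefficient is singular.

**Example 1.2** (Second-order recurrences) A monic quadratic is linearized by its companion matrix [21], whose powers solve the associated two-step recurrence. Integrating the resolvent gives

$$f\left(\begin{bmatrix}0&I\\-Q_0&-Q_1\end{bmatrix}\right)=\begin{bmatrix}(zf)[Q]+f[Q]Q_1&f[Q]\\-f[Q]Q_0&(zf)[Q]\end{bmatrix}.$$

## 2 Bounding $f[Q]$ on $W(Q)$

Throughout, $d\ge2$ and $k\ge1$. We write $\Pi_k$ for the polynomials of degree at most $k$, $\mathbb D(z,r)$ for an open disk, and $\mathbb D=\mathbb D(0,1)$. The sign $\lesssim$ hides constants that depend only on $d$. Length means one-dimensional Hausdorff measure. For a compact set $K$, let

$$N_K(f)=\max_{1\le j\le d}\ \max_{z_1,\dots,z_j\in K}|f[z_1,\dots,z_j]|,$$

with $N_\emptyset(f)=0$.

So that (1.4) is covered, our main theorem makes no assumption on $Q_d$. It uses the following instead:

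**A1** $Q(z)$ is nonsingular and $\|Q(z)^{-1}\|\le M$ for $|z|=1$,

**A2** $\max_{|z|\le1}|q_x(z)|\ge1$ for every unit vector $x$,

**A3** $W(Q)$ has diameter at least $1/2$ (it may be unbounded).

**Theorem 2.1** *Let $Q$ have degree at most $d$, assume that **A1–A3** hold, and let $K=W(Q)\cap\overline{\mathbb D}(0,2)$. Then every $f\in\Pi_k$ satisfies*

$$\Big\|\frac1{2\pi i}\oint_{|z|=1}f(z)Q(z)^{-1}dz\Big\|\lesssim\big(M+\log(k+1)\big)N_K(f).$$

The proof occupies Sects. 2.1–2.4. We first deduce the monic case.

**Theorem 2.2** *If $Q$ is monic of degree $d$ and $f\in\Pi_k$, then*

$$\|f[Q]\|\lesssim\log(k+1)\max_{z_1,\dots,z_d\in W(Q)}|f[z_1,\dots,z_d]|.$$

*Proof* If $W=\{a\}$, then $Q=(z-a)^dI$ and $f[Q]=f[a,\dots,a]I$.

Otherwise, replace $Q(z)$ by $s^{-d}Q(a+sz)$ and $f(z)$ by $f(a+sz)$. This multiplies both sides by $|s|^{d-1}$, so we may assume that $0\in W$ and that $W$ has diameter $1/2$. Since every $q_x$ is monic, **A2** holds, and $\|Q(z)x\|\ge|q_x(z)|\ge2^{-d}$ for $|z|=1$. Thus **A1** holds with $M=2^d$, and $K=W$.

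Subtract from $f$ its Taylor polynomial of degree $d-2$ at $0$. This changes neither side, because $Q(z)^{-1}=O(z^{-d})$ at infinity. Moving the nodes to $0$ one at a time now bounds the divided differences on $j<d$ points of $W$ by $j/2$ times the largest one on $j+1$ points. Hence $N_W(f)\lesssim\max|f[z_1,\dots,z_d]|$, and Theorem 2.1 applies. □

We shall use two classical estimates from potential theory.

- *Bernstein–Walsh* [19, Ch. 5]. Suppose that a disk of radius $r$ contains a continuum $E$ of diameter at least $\theta r$. Then every $p\in\Pi_k$ is bounded on the disk by $c_\theta^k\max_E|p|$.
- *Beurling* [9, Ch. III]. Let $v\ge0$ be bounded, continuous and subharmonic on $\mathbb D(z,R)$. If $v$ vanishes on a curve joining $\overline{\mathbb D}(z,r)$ to the circle of radius $R>r$, then $v(z)\lesssim(r/R)^{1/2}\sup v$.

For the proof of Theorem 2.1 we fix a unit vector $y$ and set

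$$g(z)=y^*Q(z)^{-1}y,\qquad\delta(z)=\min\{1,\operatorname{dist}(z,W)\}.$$

If $z\notin W$, $v=Q(z)^{-1}y$ and $x=v/\|v\|$, then $|g(z)|\le\|v\|$ and

$$\overline{g(z)}=\|v\|^2q_x(z),\qquad\text{so that}\qquad|g(z)|\le1/|q_x(z)|.\tag{2.1}$$

By the Toeplitz–Hausdorff theorem, the values $q_x(z)$ at a fixed $z$ form a compact convex set. Therefore

$$z\notin W\iff\text{all }q_x(z)\text{ lie in one open half-plane with }0\text{ on its boundary.}\tag{2.2}$$

### 2.1 Length of the boundary

Let $\Gamma$ be one of the four closed quadrants, and define the closed set

$$Y=Y_\Gamma=\{z:q_x(z)\in\Gamma\text{ for some unit }x\}.$$

Every closed half-plane with $0$ on its boundary contains a quadrant. By (2.2), $W$ is therefore the intersection of the four sets $Y_\Gamma$.

**Lemma 2.3** *For any $Q$ of degree at most $d$, every point of $Y$ is joined to infinity within $Y$. Moreover, $\partial Y$ has length $\lesssim r$ in each disk of radius $r$.*

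*Proof* We may assume that $Y\ne\mathbb C$. After multiplying $Q$ by a unimodular number, we may also assume that $\Gamma=\{w:|\operatorname{Im}w|\le\operatorname{Re}w\}$.

*Step 1: curves in $Y$.* Let $q_x(z)\in\Gamma$ and put $P=q_x-q_x(z)$. This polynomial is not constant. Since $\Gamma$ is a convex cone, $P^{-1}(\Gamma)\subset Y$. Lifting the positive real axis gives a curve $\gamma=\gamma_z$ from $z$ to infinity along which $P$ is real and strictly increasing. We parametrize it by arc length.

The arc $\gamma[0,s]$ lies on the algebraic curve $\operatorname{Im}P=0$, so by Crofton's formula its diameter is $\gtrsim s$. On this arc $|P|\le P(\gamma(s))$. By Bernstein–Walsh, $|P|\lesssim P(\gamma(s))$ on $\mathbb D(\gamma(s),2s)$. Cauchy's estimate now gives $c\in(0,1]$, depending only on $d$, such that $|P-P(\gamma(s))|\le P(\gamma(s))/2$ on $\mathbb D(\gamma(s),cs)$. Hence

$$\mathbb D(\gamma(s),cs)\subset Y.\tag{2.3}$$

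The unit tangent of $\gamma$ is $\overline{P'}/|P'|$. Choose $\lesssim1$ lines through the origin with angular gaps at most $c/2$, and cut $\gamma$ wherever $P'$ lies on one of them. The real and imaginary parts of $P'$ are coprime. Thus, for a generic choice of lines, Bézout's theorem allows at most $d^2$ cuts per line. We obtain $\lesssim1$ closed *pieces*, numbered starting from $z$, on each of which the unit tangent varies by at most $c/2$.

Let $s_1\le s_2$ belong to one piece, and put $s_\tau=(1-\tau)s_1+\tau s_2$ for $0\le\tau\le1$. The point $(1-\tau)\gamma(s_1)+\tau\gamma(s_2)$ is within $\tau cs_2/2$ of $\gamma(s_\tau)$. Since $s_\tau\ge\tau s_2$, (2.3) gives

$$\operatorname{conv}\big(\{\gamma(s_1)\}\cup\mathbb D(\gamma(s_2),cs_2/2)\big)\subset Y.\tag{2.4}$$

*Step 2: induction on the pieces.* We use successive star-shaped regions, in the spirit of the Lipschitz decompositions of [12].

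Call $D=\mathbb D(p,\rho)$ *admissible* if $p\in\operatorname{int}Y$ and $\rho=(c/10)\operatorname{dist}(p,\partial Y)$. Let $E(D,j)$ be the set of $z\in\partial Y$ for which one of the first $j$ pieces of $\gamma_z$ meets $D$. We claim that $E(D,j)$ has length at most $c_*^j\rho$, where $c_*\lesssim1$. For $j=0$ the set is empty.

Let $S$ be the closure of the union of all sets $\operatorname{conv}(D\cup\{w\})$ that lie in $Y$ and have $|w-p|\le12\rho/c^2$. Then $S\subset Y$, and $S$ is star-shaped about every point of $D$. Hence $\partial S$ is a closed Lipschitz curve of length $\lesssim\rho$.

Take $z\in E(D,j)$, with $\gamma_z(s)\in D$ on a piece that begins at parameter $s_1$. By (2.3),

$$cs\le\operatorname{dist}(\gamma_z(s),\partial Y)\le s,\qquad\text{and so}\qquad9\rho/c\le s\le11\rho/c^2 .$$

It follows that $D\subset\mathbb D(\gamma_z(s),cs/2)$ and $|\gamma_z(s_1)-p|\le12\rho/c^2$. By (2.4), $\gamma_z(s_1)\in S$. As $z\notin\operatorname{int}S$, either $z\in\partial S$ or one of the first $j-1$ pieces meets $\partial S\cap\operatorname{int}Y$.

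By Vitali's lemma, $\partial S\cap\operatorname{int}Y$ is covered by admissible disks $D_i=\mathbb D(p_i,\rho_i)$, centred on it, such that the disks $\mathbb D(p_i,\rho_i/5)$ are disjoint. Since $\rho_i\lesssim\rho\le\operatorname{diam}\partial S$, each smaller disk contains a part of $\partial S$ of length $\gtrsim\rho_i$. Thus $\sum_i\rho_i\lesssim\rho$, and the claim follows from

$$E(D,j)\subset\partial S\cup\bigcup_iE(D_i,j-1).$$

Finally, let $z$ range over the part of $\partial Y$ in a disk of radius $r$. The points $\gamma_z(r)$ lie in the doubled disk, at distances between $cr$ and $r$ from $\partial Y$. They are therefore covered by $\lesssim1$ admissible disks of radius at most $r$. Every curve has $\lesssim1$ pieces, so the claim completes the proof. □

**Remark 2.4** Since $\partial W\subset\bigcup_\Gamma\partial Y_\Gamma$, the same length bound holds for $\partial W(Q)$, for every matrix polynomial of degree at most $d$.

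### 2.2 A local integral estimate

Integrating a pointwise bound of the form $1/\delta$ up to $\partial W$ gives a divergent integral. The next lemma avoids this by using the argument of $g$ as well as its modulus.

**Lemma 2.5** *Let $D$ be a disk of radius $r\le1$, and suppose that $|g|\le\beta\delta^{1-d}$ on $D\setminus W$. Then*

$$\int_{D\setminus W}|g|\,\delta^{d-2}\,dA\lesssim\beta r.$$

*Proof* It suffices to integrate over $D\setminus Y_\Gamma$ for each quadrant. This set is open and semialgebraic. It therefore has finitely many components, bounded by finitely many analytic arcs and points [2]. By Lemma 2.3 the components are simply connected.

For a component $U$, let $\Psi:\mathbb D\to U$ be conformal. Then

$$\ell_U=\sup_{t<1}\int_0^{2\pi}|\Psi'(te^{i\theta})|\,d\theta$$

is the length of $\partial U$, with two-sided arcs counted twice [18]. Lemma 2.3 gives $\sum_U\ell_U\lesssim r$.

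By (2.1), $g$ omits a closed quadrant on $U$. Hence $g/\beta=e^{(d-1)\phi}$, where $\phi$ is analytic and $|\operatorname{Im}\phi|\le2\pi$. The function $u=e^\phi$ satisfies

$$|u|\le\frac1\delta\le\frac1{\operatorname{dist}(\cdot,\partial U)},\qquad|g|\delta^{d-2}\le\beta|u|.$$

It remains to show that $\int_U|u|\,dA\lesssim\ell_U$.

Let $h$ be an analytic square root of $(u\circ\Psi)\Psi'^2$. Koebe's theorem gives $|h(w)|^2(1-|w|)\le4|\Psi'(w)|$. Comparing Taylor coefficients, and then using this bound, we obtain

$$\begin{aligned}\int_U|u|\,dA=\int_{\mathbb D}|h|^2dA&\lesssim|h(0)|^2+\int_{\mathbb D}|h'|^2(1-|w|)^2dA\\&\lesssim|\Psi'(0)|+\int_{\mathbb D}|\Psi'|\Big(|(\phi\circ\Psi)'|^2+\Big|\frac{\Psi''}{\Psi'}\Big|^2\Big)(1-|w|)\,dA .\end{aligned}$$

The function $\sqrt{\Psi'}$ lies in the Hardy space $H^2$, with squared norm $\ell_U/2\pi$. The Littlewood–Paley identity therefore bounds $|\Psi'(0)|$ and the term containing $\Psi''$ by a multiple of $\ell_U$.

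Since $\operatorname{Im}\phi$ is bounded, $|(\phi\circ\Psi)'|^2(1-|w|)\,dA$ is a Carleson measure with an absolute constant [8, Ch. VI]. That is, the integral of $|F|^2$ against it is $\lesssim\|F\|^2_{H^2}$ for all $F\in H^2$. Taking $F=\sqrt{\Psi'}$ bounds the remaining term. □

### 2.3 Clustering of the roots

From now on we assume **A1–A3** and $K\ne\emptyset$. Define $\varrho(z)$ to be the least $r<1$ such that some $q_x$ has $d$ roots in $\overline{\mathbb D}(z,r)$, and put $\varrho(z)=1$ if there is no such $r$. The minimum is attained, by compactness and **A2**. The function $\varrho$ is 1-Lipschitz, and $\varrho\ge\delta$.

If $|\zeta|\le1$, $|z|\le2$ and $a\ne z$, then $|\zeta-a|\le4|z-a|/\min\{1,|z-a|\}$. Applying this to each root of $q_x$ and using **A2** gives $|q_x(z)|\ge4^{-d}\varrho(z)\delta(z)^{d-1}$. By (2.1),

$$|g(z)|\le\frac{4^d}{\varrho(z)\,\delta(z)^{d-1}},\qquad|z|\le2,\ z\notin W.\tag{2.5}$$

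Thus the integral in Lemma 2.5 is $\lesssim1$ on each disk $\mathbb D(z,\varrho(z)/4)$ with $|z|\le1$. We now count how many such disks are needed. Polynomials of degree $k$ do not distinguish $K$ from the compact set

$$K'=\Big\{z:|p(z)|\le2\max_K|p|\ \text{ for all }p\in\Pi_k\Big\},$$

so only points outside $K'$ will matter.

**Lemma 2.6** *Let $Z\subset\overline{\mathbb D}\setminus K'$ be finite, and suppose that the disks $\mathbb D(z,\varrho(z)/10)$, $z\in Z$, are disjoint. Then $\#Z\lesssim\log(k+1)$.*

*Proof* Let $\Lambda\ge2$ be an absolute constant, fixed in Step 2, and put

$$\alpha=10d,\qquad\varepsilon_1=\frac1{16\Lambda},\qquad\varepsilon=\frac{\varepsilon_1}{\alpha+3}.$$

By comparing areas, only $\lesssim1$ points of $Z$ have $\varrho>\varepsilon$, and we discard them. For each remaining $z$, choose a polynomial $p_z$ among the $q_x$ with $d$ roots in $\overline{\mathbb D}(z,\varrho(z))$.

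After splitting $Z$ into $\lesssim1$ classes, we may assume that $Z$ is nonempty and has diameter at most $\varepsilon$. We may also assume that the arguments of the leading coefficients of the $p_z$ lie in an arc of length $\pi/12$.

*Step 1: an extremal function.* Suppose that $|\zeta|\le3/2$ and $\varrho(\zeta)<1/8$. Some $q_x$ has $d$ roots in $\overline{\mathbb D}(\zeta,\varrho(\zeta))$, while by **A3** some $q_{x'}$ has a root outside $\overline{\mathbb D}(\zeta,1/8)$. Join $x$ to $x'$ on the unit sphere. By **A2**, the $d$ roots move continuously on the Riemann sphere. Hence

$$K\text{ contains a curve from }\overline{\mathbb D}(\zeta,\varrho(\zeta))\text{ to }\partial\mathbb D(\zeta,1/8).\tag{2.6}$$

Taking $\zeta\in Z$ shows that $K$ contains a continuum of diameter at least $1/16$. Therefore

$$\psi(z)=\frac1k\log\max\Big\{|p(z)|:p\in\Pi_k,\ \max_K|p|\le1\Big\}$$

is finite, continuous, nonnegative and subharmonic. It vanishes on $K$, and $\psi\lesssim1$ on $\overline{\mathbb D}(0,2)$ by Bernstein–Walsh.

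Where $\psi>0$ in this disk, put $\Theta=\psi\varrho^{-1/4}$. By (2.6) and Beurling's estimate, $\psi(\zeta)\lesssim\varrho(\zeta)^{1/2}$. Hence $\Theta(\zeta)\lesssim1$ at the points considered in (2.6). On the other hand, $\Theta>(\log2)/k$ on $Z$.

*Step 2: paths that avoid $W$.* Fix $z\in Z$ and put $\zeta_0=z$. Suppose that we have reached $\zeta_j$, with $|\zeta_j-z|<\varepsilon_1$ and $t=\psi(\zeta_j)>0$. Put $r_j=\varrho(\zeta_j)$, so that $\Lambda r_j\le1/8$.

Let $U$ be the component of $\{\psi>t/2\}\cap\mathbb D(\zeta_j,\Lambda r_j)$ that contains $\zeta_j$. The function equal to $\psi-t/2$ on $U$, and to zero elsewhere in the disk, is subharmonic and vanishes on $K$. By (2.6) and Beurling's estimate, $U$ contains a point at which $\psi\gtrsim\Lambda^{1/2}t$, with an absolute implied constant. At this point $\varrho\le2\Lambda r_j$. Hence $\Theta\ge2\Theta(\zeta_j)$ there, once $\Lambda$ is large enough.

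Follow a path in $U$ from $\zeta_j$ to this point, and stop at the first point $\zeta_{j+1}$ where $\Theta=2\Theta(\zeta_j)$. Along the stopped arc we have $\psi>t/2$ and $\Theta\le2\Theta(\zeta_j)$. The arc therefore lies in

$$\mathbb D(\zeta_j,\Lambda r_j)\cap\{\varrho\ge r_j/256\}.\tag{2.7}$$

By Step 1, after $\lesssim\log(k+1)$ arcs we reach a point at distance at least $\varepsilon_1$ from $z$. Call the whole path $\omega_z$. It lies in $\mathbb D(0,2)\cap\{\psi>0\}$, and so avoids $W$.

*Step 3: each path passes few clusters.* For distinct $z,z'\in Z$, write $z\to z'$ if $\omega_z$ meets $\overline{\mathbb D}(z',\alpha\varrho(z'))$. The path ends outside $D'=\overline{\mathbb D}(z',(\alpha+1)\varrho(z'))$. Thus, if $z\to z'$, it crosses an annulus of width $\varrho(z')$, and

$$1\le\sum_{j:\ \text{arc }j\text{ meets }D'}\frac{2\Lambda r_j}{\varrho(z')}.\tag{2.8}$$

If arc $j$ meets $D'$, then (2.7) and the Lipschitz property give $r_j\lesssim\varrho(z')$ and $|z'-\zeta_j|\lesssim\varrho(z')$. By disjointness, for fixed $j$ there are $\lesssim1$ such points $z'$ in each dyadic range of $\varrho(z')$. The sum of $r_j/\varrho(z')$ over them is therefore $\lesssim1$. Summing (2.8) over $z'$ shows that each $z$ has $\lesssim\log(k+1)$ outgoing arrows.

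*Step 4: among any six points there is an arrow.* Suppose not. Any six points of the plane determine an angle of at least $2\pi/3$, since either they form a convex hexagon or one lies in a triangle or segment spanned by others. Let $z,z',z''$ have such an angle at $z''$. The path $\omega_{z''}$ avoids the disks of Step 3 about $z$ and $z'$. Along it, therefore,

$$\frac{p_z(\zeta)}{p_{z'}(\zeta)}=\Big(\frac{\zeta-z}{\zeta-z'}\Big)^de^{\xi(\zeta)},\qquad|\operatorname{Im}\xi|\le\frac\pi{12}+2d\arcsin\frac1\alpha\le\frac\pi6,$$

where $\xi$ is continuous.

Let $\vartheta(\zeta)$ be the principal argument of $(\zeta-z)/(\zeta-z')$. At the start of the path $|\vartheta|\ge2\pi/3$, and at its end $|\vartheta|\le\arcsin(1/\alpha)$. Follow the path backwards until $|\vartheta|$ first equals $2\pi/3$. The continuous function $d\vartheta+\operatorname{Im}\xi$ passes from modulus at most $\pi/4$ to modulus at least $4\pi/3-\pi/6>\pi$; here we use $d\ge2$. Hence $p_z/p_{z'}$ is real and negative somewhere on the path. By (2.2), that point lies in $W$, a contradiction.

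Turán's theorem [1] states that a graph with $N$ vertices and at most $N\Delta$ edges has an independent set of size at least $N/(2\Delta+1)$. In our graph $\Delta\lesssim\log(k+1)$, and independent sets have at most five vertices. The lemma follows. □

### 2.4 Proof of Theorem 2.1

If $K$ is empty, then the integrand is analytic on $\overline{\mathbb D}$ and there is nothing to prove. Otherwise fix $L>N_K(f)$.

A divided difference of $f$ is a polynomial of degree at most $k$ in each node. Treating one node at a time gives $N_{K'}(f)<2^dL$. We may therefore choose a compact neighbourhood $E\subset\mathbb D(0,5)$ of $K'$ with $N_E(f)\le2^dL$.

We replace $f$ outside $E$ by a pseudoanalytic extension, a device due to Dyn'kin [6]. For $a\in E$, let $f_a$ be the Taylor polynomial of degree $d-2$ at $a$. Change its $d-1$ nodes from $a$ to $b\in E$ one at a time. Each change alters the interpolant by a term $(b-a)(z-a)^j(z-b)^{d-2-j}$ times a divided difference on $d$ points of $E$. Thus

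$$|f_a(z)-f_b(z)|\lesssim L(|z-a|+|z-b|)^{d-1}.\tag{2.9}$$

Let $\{\chi_i\}$ be a Whitney partition of unity on $\mathbb C\setminus E$ [20, Ch. VI]. The supports have bounded overlap, and there are $a_i\in E$ such that

$$|z-a_i|\lesssim\operatorname{dist}(z,E),\qquad|\nabla\chi_i(z)|\lesssim1/\operatorname{dist}(z,E)\qquad\text{on }\operatorname{supp}\chi_i.$$

Put $F=f$ on $E$ and $F=\sum_i\chi_if_{a_i}$ elsewhere. By Taylor's theorem, $F-f$ is continuous and has locally bounded gradient off $E$, so it is locally Lipschitz. On $\overline{\mathbb D}$ we have $|F|\lesssim L$. Since $\sum_i\bar\partial\chi_i=0$, (2.9) also gives

$$|\bar\partial F|\lesssim L\operatorname{dist}(\cdot,E)^{d-2}\lesssim L\delta^{d-2}\qquad\text{on }\mathbb D\setminus E.$$

The poles of $g$ in $\overline{\mathbb D}$ lie in $K\subset\operatorname{int}E$. Hence $(F-f)g$ is Lipschitz on $\overline{\mathbb D}$, and its gradient vanishes almost everywhere on $E$. Green's formula yields

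$$\oint_{|z|=1}fg\,dz=\oint_{|z|=1}Fg\,dz-2i\int_{\mathbb D\setminus E}g\,\bar\partial F\,dA.\tag{2.10}$$

By **A1**, the first term on the right is $\lesssim ML$ in modulus.

For the second term, take a maximal set $Z$ of the kind in Lemma 2.6. By maximality, each $\zeta\in\mathbb D\setminus K'$ satisfies $|\zeta-z|<(\varrho(\zeta)+\varrho(z))/10$ for some $z\in Z$. As $\varrho$ is 1-Lipschitz, this implies $\zeta\in\mathbb D(z,\varrho(z)/4)$. On that disk, (2.5) allows us to apply Lemma 2.5 with $\beta\lesssim1/\varrho(z)$. Therefore

$$\int_{\mathbb D\setminus E}|g|\,\delta^{d-2}dA\lesssim\#Z\lesssim\log(k+1).$$

The left side of (2.10) is thus $\lesssim(M+\log(k+1))L$ in modulus, for every unit $y$. The norm of a matrix is at most twice its numerical radius, so letting $L\downarrow N_K(f)$ completes the proof. □

### 2.5 Necessity of the logarithm

**Theorem 2.7** *Let $d$ be even and $k\ge d$. There are a monic $Q$ of degree $d$, with real symmetric coefficients of size $n\lesssim\log k$, and an $f\in\Pi_k$ such that*

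$$\|f[Q]\|\gtrsim\log k\,\max_{z_1,\dots,z_d\in W(Q)}|f[z_1,\dots,z_d]|>0.$$

*Proof* Write $d=2p$, let $e\in\mathbb R^n$ be the vector of ones, and define

$$\widetilde Q(z)=\operatorname{diag}\big(((z-j)^2+1)^p\big)_{j=1}^n+w(z)w(z)^T,\qquad w_j(z)=(z-j)^p.$$

The leading coefficient is $J=I+ee^T$. The polynomial $Q=J^{-1/2}\widetilde QJ^{-1/2}$ is monic and has the same numerical range $W$. The vector $y=J^{-1/2}e$ has norm less than 1, and $g=y^TQ^{-1}y=e^T\widetilde Q^{-1}e$.

For real $t$ the matrix $\widetilde Q(t)$ is positive definite, so the Cauchy–Schwarz inequality gives $g(t)\widetilde Q_{jj}(t)\ge1$ for all $j$. Choosing $j$ with $|t-j|\le1$, we obtain

$$g(t)\ge1/(2^p+1),\qquad0\le t\le n.\tag{2.11}$$

*Location of $W$.* For a unit vector $x$, put $q=x^*\widetilde Qx$ and $v=w^Tx$. For real $t$, put

$$s_j=((t-j)^2+1)^{1/2},\qquad\sigma(t)=\Big(\sum_js_j^{-2}\Big)^{1/2}.$$

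Then $q(t)=\sum_j|x_j|^2s_j^{2p}+|v(t)|^2$. For $l\ge1$, the Cauchy–Schwarz inequality gives

$$|v^{(l)}(t)|\lesssim\sum_j|x_j|s_j^{p-l}\le q(t)^{1/2}\sigma(t)^l,$$

and also $|v(t)|\le q(t)^{1/2}$. Since $1/s_j\le\sigma$, Leibniz's rule gives $|q^{(l)}(t)|\lesssim\sigma(t)^lq(t)$ for $l\le d$. By Taylor's formula and the bound $\sigma\le3$, there is $c_0\gtrsim1$ such that

$$\operatorname{dist}(t,W)\ge2c_0\max\{1,1/\sigma(t)\},\qquad t\in\mathbb R.\tag{2.12}$$

The leading coefficient of $q$ is at least 1, and the coefficient of $z^{d-l}$ is $\lesssim n^{l+1}$ in modulus. Hence the set $W'=\{z:\operatorname{dist}(z,W)\le c_0\}$ lies in a disk $\mathbb D(0,R)$ with $1\le R\lesssim n^2$.

Let $\Omega$ be the unbounded component of $\mathbb C\setminus W'$, which contains $\mathbb R$. Let $h$ be its Green function with pole at infinity. Comparison with the exterior of the disk gives $h(-2R)\ge\log2$. Harnack's inequality and (2.12) give $|(\log h)'(t)|\lesssim\sigma(t)$. Since $\sigma(t)\le\sqrt n/|t|$ for $t<0$, we have $\int_{-2R}^n\sigma\,dt\lesssim n$. Thus

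$$h(t)\ge\exp(-c_1n),\qquad0\le t\le n,\tag{2.13}$$

where $c_1>0$ depends only on $d$.

*Duality.* Let $\kappa$ be the least constant for which (1.3) holds for this $Q$ and all $f\in\Pi_k$. It is finite by Theorem 2.2, and $f=z^{d-1}$ shows that $\kappa\ge1$. The Hahn–Banach theorem provides a complex measure $\mu$ on $W^d$, with $\|\mu\|\le\kappa$, such that

$$y^Tf[Q]y=\int f[z_1,\dots,z_d]\,d\mu,\qquad f\in\Pi_k.$$

Put $\widetilde g(z)=\int\prod_i(z-z_i)^{-1}d\mu$. Taking $f=1,z,\dots,z^k$ shows that $g-\widetilde g=O(z^{-k-2})$ at infinity. On $\Omega$ we have $|g-\widetilde g|\le(1+\kappa)c_0^{-d}$, by (2.1). The maximum principle, applied to $\log|g-\widetilde g|+kh$, therefore gives

$$|g-\widetilde g|\lesssim\kappa\exp(-kh)\quad\text{on }\Omega.$$

Let $n$ be the largest positive integer with $n\exp(c_1n)\le k$. If there is none, then $k\lesssim1$, and $n=1$ suffices because $\kappa\ge1$. By (2.13), $|g-\widetilde g|\lesssim\kappa\exp(-n)$ on $[0,n]$. By (2.12) and Hölder's inequality, $\int_{\mathbb R}|\widetilde g|\,dt\lesssim\kappa$. Together with (2.11), this gives

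$$n\lesssim\int_0^ng\,dt\lesssim\kappa\,(1+n\exp(-n))\lesssim\kappa.$$

Since $n$ is comparable to $\log k$, the theorem follows. □

For $d=2$, a real shift moves $W$ into the right half-plane. The example then has the form $\lambda^2I-\lambda L_1+L_0$, with $L_1$ and $L_0$ symmetric positive definite. These sign conditions, which are those of [5, Sect. 2.1] without the overdamping assumption made there, do not remove the logarithm.

## 3 Convergence

We return to Example 1.1 with $G$ positive definite, and put $S=BG^{-1}B^T$. Let $r_k$ be the $k$th residual of GMRES applied to the left-preconditioned system with matrix $\mathcal T=\mathcal P^{-1}\mathcal A_C$. The inner product and the residual norm are those defined by $\operatorname{diag}(G,S)$. Set

$$R=4\max\big\{1,\ \|G^{-1/2}AG^{-1/2}-I\|,\ \|S^{-1/2}CS^{-1/2}\|\big\}.$$

The next result requires neither real eigenvalues nor diagonalizability.

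**Theorem 3.1** *Assume that $B$ has rank $m$, $0<m<n$, that $A$ is symmetric, and that $G$ and $C$ are symmetric positive definite. Let $Q$ be given by (1.4), and let $K=W(Q)\cap\overline{\mathbb D}(1,2R)$. There is an absolute constant $c$ such that, for $k\ge2$,*

$$\frac{\|r_k\|}{\|r_0\|}\le cR^2\log k\inf_{\substack{s\in\Pi_{k-2}\\s(0)=1}}\Big(\max_{\lambda\in K}|s(\lambda)|+R\max_{\lambda,\lambda'\in K}|s[\lambda,\lambda']|\Big).$$

*Proof* A congruence with $\operatorname{diag}(G,S)^{-1/2}$ leaves $W(Q)$ unchanged, and reduces us to $G=I$, $BB^T=I$ and the Euclidean norm. The eigenvalues of $\mathcal P$ are then $1$ and $(1\pm\sqrt5)/2$. Hence $\|\mathcal P^{-1}\|\le2$ and $\|\mathcal T-I\|\le R/2$.

Block elimination gives

$$(\lambda I-\mathcal T)^{-1}\mathcal P^{-1}=\begin{bmatrix}0&0\\0&C^{-1}\end{bmatrix}-\begin{bmatrix}I\\(1-\lambda)C^{-1}B\end{bmatrix}Q(\lambda)^{-1}\begin{bmatrix}I&(1-\lambda)B^TC^{-1}\end{bmatrix}.\tag{3.1}$$

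Multiply on both sides by $\mathcal P(\mathcal T-I)=\operatorname{diag}(A-I,-C)$, and integrate against $s$. With $H(\lambda)=[\,A-I\ \ \ (\lambda-1)B^T\,]$, we obtain

$$\mathcal P(\mathcal T-I)^2s(\mathcal T)=-\frac1{2\pi i}\oint_{|\lambda-1|=R}s(\lambda)H(\lambda)^TQ(\lambda)^{-1}H(\lambda)\,d\lambda.\tag{3.2}$$

The scalar polynomials are

$$q_x(\lambda)=\zeta(\lambda-1)^2+\epsilon-\lambda,\qquad\zeta=x^*B^TC^{-1}Bx,\quad\epsilon=x^*Ax.\tag{3.3}$$

We check the assumptions of Theorem 2.1 for $Q(1+Rz)/R$.

- The (1,1) block of (3.1) gives $\|Q(\lambda)^{-1}\|\le4/R$ on $|\lambda-1|=R$, so **A1** holds with $M=4$.
- Since $q_x'(1)=-1$, Cauchy's estimate gives **A2**.
- Since $0<m<n$, the number $\zeta$ takes arbitrarily small positive values. The roots of $q_x$ sum to $2+1/\zeta$, so $W(Q)$ is unbounded and **A3** holds.

Apply Theorem 2.1 with $f(z)=z^js(1+Rz)$ for $j=0,1,2$. By (3.2), $\|(\mathcal T-I)^2s(\mathcal T)\|$ is at most $cR^2\log k$ times the expression in parentheses in the theorem. Finally, $(\lambda-1)^2s(\lambda)$ is an admissible residual polynomial. □

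### 3.1 Iteration counts when $A$ is positive definite

When $G\succeq A$, the roots of (3.3) are real; compare [5, Sect. 2.1]. A common choice such as $G=\operatorname{diag}(A)$ need not have this property. The following consequence of Theorem 3.1 retains the square-root rate of conjugate gradients without assuming that $G\succeq A$ or that $C$ tends to zero. Here $\preceq$ denotes the positive semidefinite order.

**Corollary 3.2** *Let $B$ have rank $m$, $0<m<n$, and let $G$ be symmetric positive definite. Suppose that*

$$aG\preceq A\preceq bG,\qquad0\preceq C\preceq\eta S,\qquad0<a\le1\le b.$$

*There are positive constants $c',c''$, depending only on $b$ and $\eta$, such that*

$$\|r_k\|\le c'k^2\log k\,\exp(-c''k\sqrt a)\,\|r_0\|,\qquad k\ge2.$$

*Proof* We may assume that $b\ge2$. Suppose first that $C$ is positive definite.

A real root of (3.3) satisfies $\lambda\ge\epsilon\ge a$. For a non-real root, the sum and product of the roots give

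$$|\lambda-1|^2=2(\epsilon-1)\operatorname{Re}(\lambda-1),\qquad\operatorname{Re}\lambda>1.$$

Hence, with $\ell=1+8\max\{b,\eta+1\}$,

$$K\subset\Omega=[a,\ell]\cup\overline{\mathbb D}(b,b-1).$$

Let $T_j$ be the Chebyshev polynomial, put $N=\lceil\ell\rceil$ and $j=\lfloor(k-2)/(N+1)\rfloor$, and take

$$s(\lambda)=\frac{T_j(\xi(\lambda))}{T_j(\xi(0))}\Big(1-\frac\lambda\ell\Big)^{Nj},\qquad\xi(\lambda)=\frac{\ell+a-2\lambda}{\ell-a}.$$

On the interval, $|T_j(\xi)|\le1$ and $|1-\lambda/\ell|\le1$. On the disk we have $|\xi|\le1$, so that $|T_j(\xi)|\le(1+\sqrt2)^j$, while $|1-\lambda/\ell|^{Nj}\le\exp(-j)$. Therefore

$$\max_\Omega|s|\le1/T_j(\xi(0))\le2\exp\big(-2j\sqrt{a/\ell}\big).$$

Markov's inequality on the interval and Bernstein's inequality on the disk give $\max_\Omega|s'|\le k^2\max_\Omega|s|$. Any two points of $\Omega$ are joined within $\Omega$ by a path at most twice as long as their distance. Thus $|s[\lambda,\lambda']|\le2k^2\max_\Omega|s|$, and Theorem 3.1 gives the result.

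If $C$ is singular, apply this argument to $C+\tau S$ with $0<\tau\le1$. The polynomial $s$ and the bound for $\|(\mathcal T-I)^2s(\mathcal T)\|$ can be taken independent of $\tau$, so we may let $\tau\to0$. □

For fixed $b$ and $\eta$, a residual reduction $\varepsilon\le1/2$ therefore takes $O(a^{-1/2}\log(1/(a\varepsilon)))$ iterations, uniformly in the dimensions and in the rank of $C$. A cruder resolvent argument would give the same exponential rate with a higher power of $k$. The gain in Theorem 3.1 is that every residual polynomial is measured on $K$ itself, with only a logarithmic loss.

## 4 Conclusion and further research

We have shown that the numerical range of a monic matrix polynomial of degree $d\ge2$ controls $f[Q]$ for $f\in\Pi_k$, through the divided differences of $f$, up to a factor $c_d\log(k+1)$. No hypothesis on the shape of the set or the size of the matrices is needed. For quadratics, and for every even degree, the logarithm cannot be improved. The local version of the theorem converts the scalar quadratics of [5] into residual bounds for GMRES.

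We do not know whether the logarithm is necessary for odd $d\ge3$. The constants $c_d$ that come from Lemma 2.3 are large, and their true growth remains to be determined. The bounds of Sect. 3 are upper bounds only. Because $W(Q)$ need not shrink with $C$ when $m<n$, they do not identify the best moment at which to drop $C$ from the preconditioner.
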